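# Multi-Snapshot Quantized Spectral Compressed Sensing: Minimax Rates and Error Floors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-bit receiver has a limited number of channels, but it can record many snapshots. We ask how far snapshots can replace channels. A signal of length $n$ with $K$ separated frequencies is observed through the quadrants of $m\gtrsim\log n$ complex Gaussian measurements. The same matrix is used for all $T$ snapshots, and the distribution of the amplitudes is unknown. For fixed $K$ and no noise, we determine the minimax frequency error up to constants, for every $T$. It is of order $(nm)^{-1}(TL^{2K-1})^{-1/(2K)}$, with an explicit logarithmic factor $L$, until $T=m^{2K(2K-1)}$, and of order $n^{-1}m^{-2K}$ afterwards. Snapshots therefore break the $1/m$ barrier of one-bit sensing, but only down to a floor whose exponent is twice the number of tones. No measurement matrix has a floor of smaller order. Every estimate consistent with the observed bits attains the optimal rate, and this guarantee is stable under bounded noise.

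## I. Introduction

One-bit converters are attractive for wideband spectrum sensing because they are fast and consume little power. In a compressive receiver, each additional measurement requires another analog channel, whereas an additional snapshot requires only time. A designer therefore needs the rate of exchange between these two resources.

Fu and Chi [1] studied the recovery of spectrally sparse signals from the quadrants of random linear measurements. They also proposed a multiple vector model, in which the snapshots share their frequencies and their measurement matrix but have different coefficients. Their simulations show that the frequency error decreases with the number of snapshots. Their theory covers a single snapshot, and their Cramér–Rao bound does not apply when quantization is the only source of error.

The model raises a question. Each snapshot brings new bits, but it also brings $K$ new unknown coefficients, and it is cut by the same hyperplanes as all the earlier ones. *How much can repeated looks through the same comparators reveal about the frequencies?*

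### A. Our Contributions

We answer this question in the quantization-limited regime. We give an explicit function $R(m,T)$ such that the set of frequency vectors compatible with the observed bits contains a ball of radius $cR/n$ and is contained in a ball of radius $CR/n$. We also show that no estimator can do better by exploiting how often each bit pattern occurs, if the amplitude distribution is unknown.

Up to the logarithmic factor, the error decays like $T^{-1/(2K)}$, which is slower than the parametric rate when $K\ge2$. It stops decaying at order $n^{-1}m^{-2K}$. The floor persists for every measurement matrix. A multi-level quantizer of fixed bit depth can improve its exponent by at most one.

### B. Related Work

For one sparse vector, the optimal error of one-bit compressed sensing is of order $1/m$, up to factors depending on the sparsity and logarithms [2], and efficient algorithms attain it [3], [4]. Consistent reconstruction from bounded noise has the same order [5]. The guarantee in [1] is of order $\sqrt{K\log n/m}$. None of these bounds improves with the number of snapshots.

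Multi-snapshot one-bit theory has relied mainly on Gaussian sources and the arcsine law [6], [7], or on dithers redrawn at every snapshot, for which Dirksen, Li and Maly proved rates of order $T^{-1/2}$ [8]. A variational algorithm for quantized snapshots appears in [9]. To our knowledge, neither the rate nor the floor was known for fixed comparators and an unknown amplitude law. The qualitative fact that nuisance parameters can prevent identification from binary data is familiar in econometrics [10].

Our proofs use several earlier ideas. Ellenberg and Jain [11] ask how precisely all distance comparisons determine a point set, and obtain a lower bound by counting nearly degenerate triples. Small cells of Poisson hyperplane tessellations are studied in [12], [13]. We need instead the total measure of the thin cells, and their response to a change of subspace. Our coarse localization step follows the curvature argument of Plan and Vershynin [14], and our interpolating polynomials follow Li and Liao [15].

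### C. Paper Organization and Notations

Section II states the model. Section III gives the lower bounds, Section IV the matching upper bound, and Section V its extension to noise. Section VI concludes. All proofs are in the appendices.

We write $j=\sqrt{-1}$ and regard $\mathbb C^n$ as a real Euclidean space with inner product $a\cdot x=\Re(a^{\mathsf H}x)$. Distances between frequencies wrap around, and $d_H$ is the Hausdorff distance between frequency sets. Throughout, $K$ is fixed and known, and
$$d=2K.$$
The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $K$ and on the parameters $B,\varepsilon$ below.

## II. Problem Formulation

Let $n\ge4K$ and $v(f)=(1,e^{j2\pi f},\dots,e^{j2\pi(n-1)f})^{\mathsf T}$. Let $\mathcal F$ be the set of $\boldsymbol f=(f_1,\dots,f_K)$ with pairwise distances at least $4/n$. Put
$$V(\boldsymbol f)=n^{-1/2}[v(f_1),\dots,v(f_K)],\qquad U(\boldsymbol f)=\operatorname{range}V(\boldsymbol f).$$
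The subspace $U(\boldsymbol f)$ has real dimension $d$. The snapshots are $x_t=V(\boldsymbol f)\boldsymbol c_t$ for $1\le t\le T$. Since signs ignore scale, we normalize $\|x_t\|=1$.

The matrix $A=[a_1,\dots,a_m]^{\mathsf H}$ is known and has i.i.d. $\mathcal{CN}(0,1)$ entries. We observe the quadrant of each entry of $Ax_t$. With $a_{m+i}=ja_i$, the data $Y$ are the outputs of $2m$ comparators:
$$y_{\ell t}=\operatorname{sign}(a_\ell\cdot x_t),\qquad 1\le\ell\le2m,\quad 1\le t\le T.\tag{1}$$

Fix $B>1$. Given $A$, the snapshots are i.i.d. with a density $p$ relative to the uniform probability measure on the unit sphere of $U(\boldsymbol f)$. We call $p$ *admissible* if $1/B\le p\le B$. For example, well-conditioned Gaussian coefficients give an admissible law for a suitable $B$.

The density $p$ is unknown and may depend on $A$. This is the fixed-design viewpoint: once the matrix is built, the estimator must work for every admissible law.

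Define
$$T_*=m^{d(d-1)},\qquad \bar T=\min\{T,T_*\},\qquad L=1+\log\min\{\bar T,\,T_*/\bar T\},$$
$$R=R(m,T)=\frac1{m\,(\bar T L^{d-1})^{1/d}}.\tag{2}$$
Thus $R(m,1)=1/m$, and $R(m,T)=m^{-d}$ for $T\ge T_*$. We always have $m^{-d}\lesssim R\le1/m$. Changing $m$ and $T$ by bounded factors changes $R$ by a bounded factor.

## III. Lower Bounds and Trade-offs

### A. Lower Bound for Gaussian Matrices

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$. There are constants $c,m_0>0$ such that the following hold for all $m\ge m_0$, $T\ge1$ and $\boldsymbol f\in\mathcal F$.*

*(i) Under any admissible law, with probability at least $1-\varepsilon$, every $\boldsymbol f'\in\mathcal F$ with $d_H(\boldsymbol f,\boldsymbol f')\le cR/n$ admits snapshots in $U(\boldsymbol f')$ that produce exactly the observed bits.*

*(ii) For each such $\boldsymbol f'$ there is an admissible $p'$ such that the laws of $(A,Y)$ under $(\boldsymbol f,p\equiv1)$ and $(\boldsymbol f',p')$ are within $\varepsilon$ in total variation. Consequently,*
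$$\inf_{\hat{\boldsymbol f}}\ \sup_{\boldsymbol f,p}\ \mathbb P\Big(d_H(\hat{\boldsymbol f},\boldsymbol f)\ge\frac{cR}{2n}\Big)\ge\frac{1-\varepsilon}2 .$$

The proof is in Appendix A. Part (i) concerns the model of [1] with deterministic coefficients, where it says that the maximized likelihood is constant on a ball. Part (ii) applies to all estimators.

### B. Error Floor for General Matrices and Quantizers

**Theorem 2.** *Let $A\in\mathbb C^{m\times n}$ be arbitrary, with $m\ge d+1$. Fix $f_2,\dots,f_K$ and put $N=\binom{2m}{2K}$. For every $f_1$ outside a set of measure at most $\varepsilon$, moving $f_1$ by at most $\varepsilon/(8nN)$ does not change the set of one-bit outputs generated by $U(\boldsymbol f)$.*

*For a scalar quantizer with $q$ thresholds and unrestricted amplitudes, the same holds with $N=\binom{2mq+1}{2K+1}$.*

The proof is in Appendix B. Thus, when the coefficients are arbitrary, no design of $A$ and no number of snapshots can distinguish these frequencies.

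### C. Trade-offs

The first cases of (2) are as follows.

| $K$ | $R$ for $T\le T_*$ | $T_*$ | $R$ for $T\ge T_*$ |
|---|---|---|---|
| 1 | $m^{-1}(TL)^{-1/2}$ | $m^2$ | $m^{-2}$ |
| 2 | $m^{-1}(TL^3)^{-1/4}$ | $m^{12}$ | $m^{-4}$ |
| 3 | $m^{-1}(TL^5)^{-1/6}$ | $m^{30}$ | $m^{-6}$ |

Before saturation, and ignoring $L$, halving $R$ costs either twice as many channels or $4^K$ times as many snapshots. A fixed budget of bits is therefore best spent on channels. If channels are the scarce resource, snapshots help greatly. By Theorems 1 and 3, accuracy $\Delta/n$ needs on the order of $1/\Delta$ channels with one snapshot, whereas $O(\Delta^{-1/(2K)}+\log n)$ channels suffice with many.

## IV. Consistent Estimation from Multiple Snapshots

### A. Backgrounds on Hyperplane Tessellations

The comparators cut the unit sphere of $U(\boldsymbol f)$ into cells, and each snapshot reveals one nonempty cell. Changing $\boldsymbol f$ by $r/n$ moves the hyperplanes by about $r$. This can destroy a cell only if its width is $O(r)$, so the accuracy is set by the thinnest cells visited.

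A heuristic count explains (2). About $m^dr$ cells have width of order $r$, and a round cell of this width has measure about $r^{d-1}$. Such a cell exists if $m^dr\gtrsim1$, and one is visited if $T(mr)^d\gtrsim1$. Elongated cells have larger measure and produce the factor $L^{d-1}$. Lemmas 2 and 3 make this count rigorous.

### B. The Consistent Estimator

Call $\boldsymbol f'\in\mathcal F$ *consistent* if, for each $t$, some unit vector $x_t'\in U(\boldsymbol f')$ satisfies
$$y_{\ell t}\,(a_\ell\cdot x_t')\ge0\qquad\text{for all }\ell.\tag{3}$$
The true $\boldsymbol f$ is consistent. The estimator returns any consistent point, and it uses neither $p$ nor $B$.

### C. Performance Guarantees

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Let $m\ge C\log n$, $T\ge1$ and $\boldsymbol f\in\mathcal F$, and let $p$ be admissible. With probability at least $1-\varepsilon$, every consistent $\boldsymbol f'$ satisfies*
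$$d_H(\boldsymbol f',\boldsymbol f)\le C\,R(m,T)/n .$$

The proof is in Appendix C. Together with Theorem 1, it shows that $R/n$ is the minimax rate, including the logarithmic factor.

**Remark.** For fixed $K$, the rate is attainable in time polynomial in $m$ and $n$. Keep $\bar T$ snapshots, and search the grid of mesh $1/(n\lceil1/(cR)\rceil)$. Rounding $\boldsymbol f$ down to this grid preserves the separation. By Theorem 1(i), the grid therefore contains a consistent point with probability at least $1-\varepsilon$. Each grid point is tested by $O(\bar T)$ linear programs in $d$ variables.

## V. Extension to Noisy Measurements

Suppose now that $y_{\ell t}=\operatorname{sign}(a_\ell\cdot x_t+e_{\ell t})$, where the errors satisfy $|e_{\ell t}|\le\nu$ and are otherwise arbitrary. Call $\boldsymbol f'$ *$\nu$-consistent* if (3) holds with $-\nu$ in place of $0$. The true $\boldsymbol f$ is $\nu$-consistent.

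**Theorem 4.** *There is a constant $\nu_0>0$ such that, under the assumptions of Theorem 3 and for $0\le\nu\le\nu_0$, with probability at least $1-\varepsilon$ every $\nu$-consistent $\boldsymbol f'$ satisfies $d_H(\boldsymbol f',\boldsymbol f)\le C(R+\nu)/n$.*

For Gaussian noise of level $\sigma$, keep $\bar T$ snapshots and take $\nu=C\sigma\sqrt{\log m}$. The error $O(R/n)$ is then attained once $\mathsf{SNR}=\sigma^{-2}\gtrsim R^{-2}\log m$.

## VI. Concluding Remarks

We determined the value of repeated snapshots in one-bit spectral compressed sensing with a shared matrix. They reduce the frequency error from $1/(nm)$ to $1/(nm^{2K})$, at the slow rate (2), and no further.

We have not tracked how the constants depend on $K$, and the upper bound holds for each fixed $\boldsymbol f$ rather than for all simultaneously. The least favorable density in Theorem 1(ii) is adapted to $A$, so that theorem does not apply when the amplitude law is known. The optimal rate under stronger random noise, which can act as a dither, remains open.

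## Appendix A. Proof of Theorem 1

We first fix notation for all the appendices. Write $V=V(\boldsymbol f)$ and $U=U(\boldsymbol f)$. Let $P$ and $P^\perp$ be the projections onto $U$ and its orthogonal complement, and let $\mu$ be the uniform probability measure on the unit sphere of $U$. Taylor expansion gives
$$n^{-1/2}v(f_k+\delta_k/n)=\sum_{s\ge0}\delta_k^s\,b_{k,s},\qquad\|b_{k,s}\|\le(2\pi)^s/s!.\tag{4}$$
Put $D=[b_{1,1},\dots,b_{K,1}]$. The following lemma is proved in Appendix D.

**Lemma 1.** *(a) All singular values of $[V,D]$ are $\asymp1$.*

*(b) Let $0<\theta\le1$. If $f_k$ is at distance at least $\theta/n$ from every entry of $\boldsymbol f'$, then $\operatorname{dist}(V\boldsymbol c,U(\boldsymbol f'))\gtrsim\theta^{2K}|c_k|$ for all $\boldsymbol c\in\mathbb C^K$.*

Define
$$g_\ell=Pa_\ell,\qquad w(a)=1+\sum_{k=1}^K\sum_{s\ge1}|a^{\mathsf H}P^\perp b_{k,s}|,\qquad w_\ell=w(a_\ell).$$
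The weights $w_\ell$ are independent of the vectors $g_\ell$, and by (4) they have sub-Gaussian norm $O(1)$.

Let $\boldsymbol f'=\boldsymbol f+\delta/n$, where $\|\delta\|_\infty$ is at most a small constant. By Lemma 1(a) and (4), the map $PV(\boldsymbol f'):\mathbb C^K\to U$ has a bounded inverse. Hence $U(\boldsymbol f')=(I+E)U$, where $E=P^\perp V(\boldsymbol f')(PV(\boldsymbol f'))^{-1}$ satisfies
$$\|E\|\le C_1\|\delta\|_\infty,\qquad|a_\ell\cdot Ex|\le C_1\|\delta\|_\infty\,w_\ell\|x\|.\tag{5}$$

For a unit vector $x\in U$ lying on none of the hyperplanes, define its *margin* by
$$\rho(x)=\max_{e\in U,\ \|e\|\le1}\ \min_\ell\frac{z_\ell\cdot e}{w_\ell},\qquad z_\ell=\operatorname{sign}(g_\ell\cdot x)\,g_\ell .$$
The margin is positive and constant on each cell. Put $M(r)=\mu\{x:\rho(x)\le r\}$, which is a function of $A$. The main estimate is proved in Appendix E.

**Lemma 2.** *For every $\varepsilon>0$ there are $\alpha\in(0,1)$ and $m_0$ such that $\mathbb P\big(T\,M(\alpha R)>\varepsilon\big)\le\varepsilon$ for all $m\ge m_0$ and $T\ge1$.*

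Set $r=\alpha R$. Choose $\beta\in(0,1/2]$ with $(1+2\beta)^{2d}\le\sqrt B$, and suppose that $C_1\|\delta\|_\infty\le\beta r$. Consider a cell with sign vector $y$ and margin greater than $r$, attained at $e$. By (5),
$$y_\ell\,a_\ell\cdot(I+E)e>(1-\beta)rw_\ell>0\qquad\text{for all }\ell.\tag{6}$$
Thus $U(\boldsymbol f')$ also produces $y$. Given $A$, the probability that some snapshot has margin at most $r$ is at most $BTM(r)$. Lemma 2 proves (i), after rescaling $\varepsilon$.

For (ii), consider the cones
$$\mathcal C=\{x\in U:y_\ell\,a_\ell\cdot x\ge0\ \forall\ell\},\qquad\mathcal C'=\{x\in U:y_\ell\,a_\ell\cdot(I+E)x\ge0\ \forall\ell\}.$$
By (5) and (6), translation by $2\beta e$ maps the part of either cone in the unit ball into the part of the other cone in the ball of radius $1+2\beta$. Their solid angles therefore agree within a factor $(1+2\beta)^d$. Moreover, the singular values of $I+E$ on $U$ lie in $[1,1+\beta]$.

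Let $\pi$ and $\pi'$ be the laws, given $A$, of the sign vector of a uniform snapshot under $\boldsymbol f$ and $\boldsymbol f'$. Call $y$ *balanced* if $\pi(y)$ and $\pi'(y)$ are positive and agree within a factor $\sqrt B$. We have shown that every cell of margin greater than $r$ is balanced. The same holds with $\boldsymbol f$ and $\boldsymbol f'$ interchanged.

Let $u$ and $u'$ be the masses of the unbalanced sign vectors under $\pi$ and $\pi'$. Lemma 2, applied at both points, gives $u,u'\le\varepsilon/T$ with probability at least $1-2\varepsilon$. On this event, put $Z=1-u+u'$ and define
$$p'=\begin{cases}\pi(y)/(Z\pi'(y))&\text{on the cell of a balanced }y,\\1/Z&\text{elsewhere.}\end{cases}$$
Off this event, take $p'\equiv1$. Then $p'$ is a probability density, and it is admissible if $\varepsilon$ is small in terms of $B$.

On the good event, $p'$ gives each balanced $y$ the probability $\pi(y)/Z$. The two one-snapshot laws thus have common mass at least $(1-u)/(1+u')\ge1-u-u'$. The laws of $(A,Y)$ are therefore within $4\varepsilon$ in total variation, and we rescale $\varepsilon$. The minimax bound follows by testing $\boldsymbol f$ against its translate by $cR/n$. ∎

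## Appendix B. Proof of Theorem 2

Let $G(f_1)$ be the real $2m\times d$ matrix of the map $\boldsymbol c\mapsto(a_\ell\cdot V(\boldsymbol f)\boldsymbol c)_\ell$. Only two of its columns depend on $f_1$. Every minor is therefore a trigonometric polynomial in $f_1$ of degree at most $2(n-1)$, and it has at most $4n$ zeros unless it vanishes identically.

Let $k$ be the largest rank of $G(f_1)$. The case $k=0$ is trivial. Otherwise, choose $k$ columns that attain this rank for some $f_1$. They have at most $N$ maximal minors. Remove all points within $\varepsilon/(8nN)$ of a zero of one of these minors, ignoring minors that vanish identically. The removed set has measure at most $\varepsilon$.

For any remaining $f_1$, and throughout the permitted displacement, the chosen columns form a basis of the column space and their maximal minors keep their signs. The signs of the maximal minors determine the set of sign vectors of the column space; this is the fact that a chirotope determines the covectors of its oriented matroid [16, Ch. 3]. The first claim follows.

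For thresholds $t_1,\dots,t_q$, apply the same argument to the matrix with rows $(G_\ell,-t_s)$, for all $\ell$ and $s$, and one further row $(0,1)$. The quantizer outputs are determined by the sign vectors whose last entry is positive. ∎

## Appendix C. Proof of Theorems 3 and 4

Theorem 3 is the case $\nu=0$ of Theorem 4. We use the following lemma, proved in Appendix F.

**Lemma 3.** *Let $m\ge d$. Let $g_1,\dots,g_m\sim\mathcal N(0,I_d/2)$, and let $x_1,\dots,x_T$ be uniform on the unit sphere of $\mathbb R^d$, all independent. With probability at least $p_0=p_0(d)>0$, there are an index $t$, a set $S$ of $d$ indices, and positive weights $(\lambda_i)_{i\in S}$ with $\|\lambda\|_2=1$ such that*
$$\min_{i\in S}|g_i\cdot x_t|\ge R,\qquad\Big\|\sum_{i\in S}\lambda_i\operatorname{sign}(g_i\cdot x_t)\,g_i\Big\|\le2dR .$$
*The choice of $(t,S,\lambda)$ can be made invariant under a common orthogonal transformation of all the vectors.*

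**Step 1: reduction to uniform snapshots.** Discarding snapshots only enlarges the consistent set. Since $p\ge1/B$, we can generate the snapshots so that each is, with probability $1/B$, uniform and independent of $A$. If $T$ exceeds a large constant, at least $T/(2B)$ are of this kind with probability $1-\varepsilon$, and we keep those. Otherwise we keep only $x_1$; the law of $(A,x_1)$ is at most $B$ times its law in the uniform case. Either way $R$ changes by a bounded factor, so we may assume $p\equiv1$.

Call a unit vector $V\boldsymbol c$ *full* if $\min_k|c_k|\ge\kappa$. Each $c_k$ is a linear functional on $U$ of norm at least one. We can therefore fix a constant $\kappa>0$ such that a uniform snapshot is full with probability at least $1-\varepsilon$.

**Step 2: coarse localization.** Lemma 2.1 of [14] implies the following. If $\mathcal K$ lies in the ball of radius $2$ and has Gaussian width $\omega$, then for independent standard real Gaussian vectors $\gamma_i$,
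$$\sup_{x\in\mathcal K}\Big|\frac1m\sum_{i=1}^m|\gamma_i\cdot x|-\sqrt{2/\pi}\,\|x\|\Big|\le\frac{4\omega}{\sqrt m}+u$$
with probability at least $1-2e^{-mu^2/8}$.

Let $\mathcal M$ be the set of unit vectors in $\bigcup_{\boldsymbol f'\in\mathcal F}U(\boldsymbol f')$. Their coefficient vectors are bounded by Lemma 1(a), and $\mathbb E\sup_f|a_1^{\mathsf H}v(f)|\lesssim\sqrt{n\log n}$ [17]. Hence $\mathcal K=\mathcal M\cup(\mathcal M+\mathcal M)$ has width $O(\sqrt{\log n})$. Take $\gamma_i=\sqrt2a_i$. For any fixed $\chi>0$ and $m\ge C(\chi)\log n$, the supremum is at most $\chi$ with probability $1-\varepsilon$.

If $x_t'$ witnesses $\nu$-consistency, then
$$|a_i\cdot x_t|+|a_i\cdot x_t'|\le|a_i\cdot(x_t+x_t')|+4\nu .$$
Averaging over $i$ and using the parallelogram law gives $\|x_t-x_t'\|^2\lesssim\chi+\nu$.

Fix $\theta\in(0,1]$, and take $\chi$ and $\nu_0$ small in terms of $\theta$ and $\kappa$. If $x_1$ is full, Lemma 1(b) places an entry of $\boldsymbol f'$ within $\theta/n$ of each $f_k$. By separation, this matching is a bijection. Thus, with probability at least $1-2\varepsilon$, every $\nu$-consistent point satisfies, after relabeling,
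$$\boldsymbol f'=\boldsymbol f+\delta/n,\qquad\|\delta\|_\infty\le\theta,\qquad\|x_t'-x_t\|\le\theta\quad\text{for all }t.\tag{7}$$

**Step 3: a thin cell gives a linear constraint.** Let $N$ be a constant multiple of $2K$, to be chosen below. Start from $m'=\lfloor m/N\rfloor$ and $T'=\max\{1,\lfloor T/N\rfloor\}$. Decrease first $T'$ and then $m'$, one unit at a time, until $r:=R(m',T')>\nu$. This happens with $m'\ge d$ provided $\nu_0<1/d=R(d,1)$. Each step changes $r$ by a bounded factor, so
$$\nu<r\le C(N)(R+\nu).$$

Form $N$ disjoint blocks of $m'$ measurements, using only the comparators $i\le m$. If $T\ge N$, give each block its own $T'$ snapshots. If $T<N$, let all blocks use $x_1$, and condition on a full value of $x_1$. In both cases the blocks are independent.

By Lemma 3 and orthogonal invariance, each block yields a triple $(t,S,\lambda)$ with $x_t$ full, with probability at least $p_0/2$. Since $r>\nu$, noise does not affect the bits $y_{it}$ with $i\in S$. Put
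$$\psi=\sum_{i\in S}\lambda_iy_{it}a_i .$$
Then $\|P\psi\|\le2dr$. Given the vectors $g_i$ and the snapshots, $P^\perp\psi$ is a standard complex Gaussian vector in $U^\perp$.

Write $x_t=V\boldsymbol c$ and $x_t'=V(\boldsymbol f')\boldsymbol c'$. By (4), (7) and Lemma 1(a), $\|\boldsymbol c'\|\lesssim1$ and $\|\boldsymbol c'-\boldsymbol c\|\lesssim\theta$. Consistency gives $\psi\cdot x_t'\ge-\sqrt d\,\nu$. Expanding $P^\perp x_t'$ by (4), we obtain
$$-\xi\cdot\delta\le3dr+C_2\,\theta\,w(\psi)\|\delta\|_\infty,\qquad\xi_k=\Re\big(c_k\,\psi^{\mathsf H}P^\perp b_{k,1}\big).\tag{8}$$

**Step 4: the constraints surround the origin.** Conditionally, $\xi\in\mathbb R^K$ is a centered Gaussian vector, and
$$\operatorname{Var}(\xi\cdot e)=\tfrac12\|P^\perp D\operatorname{diag}(\boldsymbol c)e\|^2\asymp\|e\|^2\qquad(e\in\mathbb R^K),$$
by Lemma 1(a) and fullness.

Assign each of the $2K$ signed coordinate vectors as a target to $N/(2K)$ blocks. Call a block *good* if it yields a triple with $x_t$ full, its vector $\xi$ is within $1/2$ of its target in $\ell_1$ norm, and $w(\psi)\le C_3$. For a large constant $C_3$, each block is good with probability bounded below independently of $N$ and $\theta$. Choose $N$ so that every target has a good block with probability $1-\varepsilon$, and choose $\theta\le1/(4C_2C_3)$.

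For any $\nu$-consistent point, take $k$ with $|\delta_k|=\|\delta\|_\infty$. A good block with target $-\operatorname{sign}(\delta_k)e_k$ has $-\xi\cdot\delta\ge\|\delta\|_\infty/2$. Now (8) gives $\|\delta\|_\infty\le12dr\lesssim R+\nu$. Rescaling $\varepsilon$ finishes the proof. ∎

## Appendix D. Proof of Lemma 1

Put $q=\lfloor n/(4K)\rfloor\ge n/(8K)$. For a point $\phi$ at distance $\Delta\ge\theta/n$ from $f_k$, set $q_\phi=\min\{q,\lfloor1/(2\Delta)\rfloor\}$. Then $\theta/(8K)\le q_\phi\Delta\le1/2$. The factor
$$F_\phi(f)=\frac{e^{j2\pi q_\phi f}-e^{j2\pi q_\phi\phi}}{e^{j2\pi q_\phi f_k}-e^{j2\pi q_\phi\phi}}$$
equals $1$ at $f_k$, vanishes at $\phi$, and has coefficients of $\ell_1$ norm $O(1/\theta)$.

Multiply the average of $e^{j2\pi s(f-f_k)}$ over $0\le s<\lceil n/2\rceil$ by at most $2K-1$ such factors. The product has degree less than $n$, so it equals $\gamma^{\mathsf T}v(f)$ for a vector with $\|\gamma\|\lesssim\theta^{-2K}n^{-1/2}$.

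For (b), use one factor for each $f_l$ with $l\ne k$ and one for each entry of $\boldsymbol f'$. Then $\gamma^{\mathsf T}(V\boldsymbol c-x')=c_k/\sqrt n$ for all $x'\in U(\boldsymbol f')$, and the Cauchy–Schwarz inequality gives the claim.

For (a), the upper bound follows from (4). For the lower bound, let $x=V\boldsymbol c+D\tilde{\boldsymbol c}$ and $\theta=1$. Use two factors for each $f_l$ with $l\ne k$, and the further factor $e^{j2\pi q(f-f_k)}-1$. The same bounds on the degree and the norm hold, and $\gamma^{\mathsf T}x=j2\pi q\,n^{-3/2}\tilde c_k$. Hence $\|\tilde{\boldsymbol c}\|\lesssim\|x\|$, and so $\|V\boldsymbol c\|\lesssim\|x\|$. Omitting the further factor gives $|c_k|\lesssim\|V\boldsymbol c\|$. ∎

## Appendix E. Proof of Lemma 2

Put $r=\alpha R\le1/m$. In this appendix, implied constants depend only on $K$. For a set $S$ of $d$ comparators, put $W=\sum_{\ell\in S}w_\ell$. A *near relation* on $S$ is a vector $\lambda\in\mathbb R^S$ with
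$$\|\lambda\|_\infty=1,\qquad\|g(\lambda)\|\le2rW,\qquad\text{where }g(\lambda)=\sum_{\ell\in S}\lambda_\ell g_\ell .$$

**Step 1: counting near relations.** We claim that for $0\le\eta\le1$,
$$\mathbb P\big(S\text{ has a near relation with }\min_\ell|\lambda_\ell|\le\eta\big)\lesssim r(\eta+r).\tag{9}$$
Up to a bounded number of cases, we may fix one coordinate of $\lambda$ that equals $1$ and another that has modulus at most $\eta$. Let $G=\sum_{\ell\in S}\|g_\ell\|$. Keep the first of these coordinates fixed, and perturb each of the other $d-1$ coordinates by at most $r$. Every resulting $\lambda'$ satisfies
$$\|g(\lambda')\|\le r(2W+G).\tag{10}$$

For fixed $\lambda'$, the vector $g(\lambda')$ is an isotropic Gaussian in $U$ with variance $\asymp1$. This remains true if $S$ contains both $i$ and $m+i$, because they contribute $(\lambda_i'+j\lambda'_{m+i})g_i$. Gaussian regression gives $G\le C\|g(\lambda')\|+G'$, where $(G',W)$ is independent of $g(\lambda')$ and has bounded moments. For large $m$, (10) therefore implies $\|g(\lambda')\|\le2r(2W+G')$, which has probability $O(r^d)$.

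Integrating over $\lambda'$, which ranges in a box of volume $O(\eta+r)$, and dividing by $(2r)^{d-1}$ proves (9).

Suppose that $T>T_*$, so that $r=\alpha m^{-d}$. By the minimax theorem, $\rho(x)$ is the distance from the origin to the convex hull of the points $z_\ell/w_\ell$. The nearest point lies in a supporting hyperplane, so it is a convex combination of at most $d$ of them. Thus $\rho(x)\le r$ yields a near relation. By (9) with $\eta=1$ and a union bound, $M(r)=0$ except with probability $O(\alpha)$. This settles the case $T>T_*$.

From now on $T\le T_*$. Set
$$\eta=\begin{cases}(T/T_*)^{1/d},&T\ge\sqrt{T_*},\\0,&T<\sqrt{T_*},\end{cases}\qquad\tau=\min\Big\{1,\frac T{\alpha m}\Big\}\ge r .$$
In the first case, $r\le\eta$ and $m^dr\eta\le\alpha$. By (9), in both cases there is an event $\mathcal G$ of probability $1-O(\alpha)$ on which every near relation has $\min_\ell|\lambda_\ell|\ge\eta$. We will bound $T\,\mathbb P(\mathcal G,\ \rho(x)\le r)$ for a fixed unit vector $x\in U$.

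**Step 2: a dual certificate.** Write $z_\ell=h_\ell x+u_\ell$, where $h_\ell>0$ and $u_\ell\cdot x=0$. For each comparator, $h_\ell$ is half-normal and $u_\ell$ is an independent isotropic Gaussian vector of dimension $d-1$. Consider the cell of $x$ in the affine chart
$$\Pi=\{b\in U:\ b\cdot x=0,\ \ h_\ell+u_\ell\cdot b\ge0\ \forall\ell\}.$$

Fix orthonormal coordinates in this chart. Except with probability $O(e^{-cm\tau})$, each signed coordinate vector $e$ has an index $i\le m$ with $\|u_i-e\|_1\le1/2$ and $h_i\le\tau/(2d)$. These constraints force $\|b\|\le\tau$ on $\Pi$. After multiplication by $T$, the exceptional probability is
$$O(Te^{-cm\tau})=O(T_*e^{-cm}+\alpha).\tag{11}$$

Outside this exception, maximize $H$ over $(b,H)$ subject to $h_\ell+u_\ell\cdot b\ge Hw_\ell$ for all $\ell$. The optimal value is positive, and the optimal set is nonempty and bounded. If $\rho(x)\le r$, then $H\le r\|x+b\|\le2r$.

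An optimal basis of this linear program is a set $S$ of $d$ tight constraints, with multipliers $\lambda\ge0$ such that $\sum_S\lambda_\ell u_\ell=0$. Normalize $\max_\ell\lambda_\ell=1$. Tightness gives
$$\sum_S\lambda_\ell u_\ell=0,\qquad\sum_S\lambda_\ell h_\ell\le2rW,\qquad h_\ell\le\tau(2W+\|u_\ell\|)\quad(\ell\in S).\tag{12}$$
In particular $\|\sum_S\lambda_\ell z_\ell\|\le2rW$, so on $\mathcal G$ all $\lambda_\ell\ge\eta$.

**Step 3: $S$ uses $d$ different measurements.** Label $S$ as $1,\dots,d$, with $\lambda_d=1$. Condition on $W$ and on $u_1,\dots,u_{d-1}$, which are almost surely linearly independent. The first equation of (12) determines $(\lambda_1,\dots,\lambda_{d-1})$ from $u_d$, and the density of this vector is at most $C|\det[u_1,\dots,u_{d-1}]|$.

The $h_\ell$ are independent of these variables and of each other. By (12),
$$h_d\le2rW,\qquad h_\ell\le(2W+\|u_\ell\|)\min\{r/\lambda_\ell,\tau\}\quad(\ell<d).$$
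Taking expectations, the probability that $S$ carries such a certificate is
$$\lesssim r\Big(\int_\eta^1\min\{r/\lambda,\tau\}\,d\lambda\Big)^{d-1}\le r^d\min\Big\{\log\frac1\eta,\ \log\frac{e\tau}r\Big\}^{d-1}.$$
If $T\ge\sqrt{T_*}$, then $\log(1/\eta)\le L$. Otherwise $L=1+\log T$ and $\tau/r\le T^3/\alpha^2$. In both cases the minimum is $O(L\log(e/\alpha))$. After summing over the $O(m^d)$ sets and multiplying by $T$, the contribution is
$$O\big(\alpha^d\log^{d-1}(e/\alpha)\big).\tag{13}$$

**Step 4: $S$ uses $k\le d-1$ measurements.** Now some comparators in $S$ are dependent. We show that a fixed set of $k$ measurements carries a certificate with probability $O(r^d\log^C(1/r))$.

Multiply each $g_i$ by a power of $j$ to obtain $Z_i=(h_i+jh_i')x+Z_i'$, where $h_i,h_i'>0$ and $x^{\mathsf H}Z_i'=0$. The two signed vectors of measurement $i$ are $Z_i$ and $-jZ_i$. The variables $h_i,h_i'$ are half-normal, $Z_i'$ is an isotropic Gaussian of real dimension $d-2$, and all are independent.

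For $\zeta_i=\lambda_i+j\lambda_i'$ with $\lambda_i,\lambda_i'\ge0$, the corresponding nonnegative combination of signed vectors is $Z(\zeta)=\sum_i\bar\zeta_iZ_i$. We have
$$x^{\mathsf H}Z(\zeta)=\sum_i(\lambda_ih_i+\lambda_i'h_i')+j\sum_i(\lambda_ih_i'-\lambda_i'h_i).$$
When all real coordinates of $\zeta$ are positive, put $\varphi(\zeta)=\min_i\min\{\lambda_i/\lambda_i',\lambda_i'/\lambda_i\}$. For any such $\zeta$ with $\|\zeta\|\ge1/2$,
$$\mathbb P(\|Z(\zeta)\|\le s)\lesssim s^{d-2}\,\varphi(\zeta)\prod_{i=1}^k\frac{s^2}{\lambda_i\lambda_i'}.\tag{14}$$
To see this, note that the vectors $Z_i'$ give the factor $s^{d-2}$. The real part above forces $h_i\le s/\lambda_i$ and $h_i'\le s/\lambda_i'$. If, say, $\varphi=\lambda_1'/\lambda_1$, then given the other variables the imaginary part confines $h_1'$ to an interval of length $2s/\lambda_1=2\varphi s/\lambda_1'$. The other cases are symmetric.

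Let $\Lambda=\log(1/r)$. Except with probability $O(r^d)$, all $\|Z_i\|$ and $w_i$ of these measurements are at most $\Lambda$. A certificate then gives a vector $\zeta^0$ with real coordinates in $[0,1]$, one of them equal to $1$, and $\|Z(\zeta^0)\|\lesssim r\Lambda$. Add $r$ to every real coordinate to obtain $\zeta^1$, and consider
$$\big\{\omega\zeta^1+\zeta':\ 1\le\Re\omega\le2,\ \ |\Im\omega|\le\varphi(\zeta^1)/4,\ \ (\zeta^1)^{\mathsf H}\zeta'=0,\ \ \|\zeta'\|\le r/4\big\}.$$
This set has volume $\gtrsim\varphi(\zeta^1)r^{2k-2}$. For each of its points $\zeta$, every real coordinate lies between $1/2$ and $5/2$ times the corresponding coordinate of $\zeta^1$. Hence $\varphi(\zeta)\le5\varphi(\zeta^1)$. Also $\|Z(\zeta)\|\le s:=Cr\Lambda$.

The indicator of this event is therefore at most a constant times
$$r^{2-2k}\int_{[r/2,5]^{2k}\cap\{\|\zeta\|\ge1/2\}}\frac{\mathbb I_{\{\|Z(\zeta)\|\le s\}}}{\varphi(\zeta)}\,d\zeta .$$
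By (14), the expectation is $O(r^{2-2k}s^{d-2+2k}\Lambda^{2k})=O(r^d\Lambda^C)$, as claimed.

There are $O(m^{d-1})$ such sets of measurements. Since $T(mr)^d\le\alpha^d$ and $r\gtrsim\alpha m^{-d}$, their contribution after multiplication by $T$ is
$$O\big(\alpha^dm^{-1}\log^C(m/\alpha)\big)=O\big(\alpha^d\log^C(e/\alpha)\big).\tag{15}$$

Finally, integrate (11), (13) and (15) over $x$. This gives $\mathbb E[TM(r)\,\mathbb I_{\mathcal G}]\lesssim\alpha+T_*e^{-cm}$. Markov's inequality proves the lemma for small $\alpha$ and large $m$. ∎

## Appendix F. Proof of Lemma 3

By discarding snapshots, we may assume $T\le T_*$. Put
$$r=R,\qquad\Theta=\min\{T,T_*/T\},\qquad\eta=e^{-1}\Theta^{-1/(2d^3)}.$$
We have $mr\le\Theta^{-1/d}$, $\Theta\le m^{d^2/2}$, and $m^dr\ge\Theta^{1/d}/L\gtrsim\Theta^{1/(2d)}$. Consequently,
$$\log(1/\eta)\asymp L,\qquad mr\lesssim\eta,\qquad\eta^{-2d}\lesssim\min\{m,\,m^dr\},\qquad T(mr)^d\le1.\tag{16}$$

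Form $d$ disjoint groups of $\lfloor m/d\rfloor$ vectors. Let $S$ contain one vector from each group, labeled $1,\dots,d$. For a snapshot $x_t$, write $\operatorname{sign}(g_i\cdot x_t)g_i=h_ix_t+u_i$ with $u_i\cdot x_t=0$. Call $(S,t)$ a *witness* if:

1. the singular values of $[u_1,\dots,u_{d-1}]$ lie in $[1,2]$;
2. $u_d=-\sum_{i<d}\lambda_iu_i$ with every $\lambda_i\in[\eta,1]$;
3. with $\lambda_d=1$, we have $r\le\lambda_ih_i\le2r$ for all $i$.

After normalizing $\lambda$, a witness satisfies the conclusions of the lemma. The definition is orthogonally invariant, and so is the rule that selects the first witness in a fixed order. Let $X$ be the number of witnesses.

**First moment.** Condition 1 has constant positive probability. Given $u_1,\dots,u_{d-1}$ satisfying it, the density of $(\lambda_i)_{i<d}$ is bounded below on $[0,1]^{d-1}$. The $h_i$ are independent half-normal variables, independent of the $u_i$, and $r/\eta\lesssim1$. Hence
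$$\mathbb EX\gtrsim Tm^d\int_{[\eta,1]^{d-1}}\frac{r^d}{\lambda_1\cdots\lambda_{d-1}}\,d\lambda\asymp T(mr)^dL^{d-1}=1 .$$

**Second moment.** Pairs that share no vector and no snapshot are independent, and they contribute at most $(\mathbb EX)^2$. For the remaining pairs, condition on the vectors and the snapshot of a witness $(S,t)$. We bound the expected number of witnesses $(S',t')$ that overlap it.

Every $i\in S'$ must satisfy $|g_i\cdot x_{t'}|\le2r/\eta$. Each vector of $S'$ outside $S$ therefore contributes a factor $O(mr/\eta)$, counting the choice of its index. If $t'=t$, the total is $O(1)$ by (16).

Suppose that $t'\ne t$ and that $k\ge1$ vectors are shared. By conditions 1 and 2, any $d-1$ of the $u_i$ have smallest singular value $\gtrsim\eta$. The same holds for the corresponding $g_i$, because the $u_i$ are their projections up to sign. Let $k'=\min\{k,d-1\}$. The projection of $x_{t'}$ onto the span of $k'$ shared vectors must then have norm $O(r/\eta^2)$, which has probability $O((r/\eta^2)^{k'})$.

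For $1\le k\le d-1$, the expected count is thus at most a constant times
$$T\Big(\frac r{\eta^2}\Big)^k\Big(\frac{mr}\eta\Big)^{d-k}\le T(mr)^d\,\frac{\eta^{-2d}}m\lesssim1 .$$
For $k=d$, it is at most a constant times
$$T\Big(\frac r{\eta^2}\Big)^{d-1}\le T(mr)^d\,\frac{\eta^{-2d}}{m^dr}\lesssim1 .$$

It follows that $\mathbb EX^2\le(\mathbb EX)^2+C\,\mathbb EX$. Therefore $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\ge p_0>0$. ∎

## References

[1] H. Fu and Y. Chi, "Quantized spectral compressed sensing: Cramer–Rao bounds and recovery algorithms," *IEEE Trans. Signal Process.*, 2018; arXiv:1710.03654.

[2] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, 2013.

[3] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *Proc. FOCS*, 2022.

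[4] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv preprint, 2024.

[5] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: Random polytopes and coverage processes," *Found. Comput. Math.*, 2016.

[6] O. Bar-Shalom and A. J. Weiss, "DOA estimation using one-bit quantized measurements," *IEEE Trans. Aerosp. Electron. Syst.*, 2002.

[7] S. Sedighi, M. R. Bhavani Shankar, M. Soltanalian, and B. Ottersten, "On the performance of one-bit DoA estimation via sparse linear arrays," *IEEE Trans. Signal Process.*, 2021.

[8] S. Dirksen, W. Li, and J. Maly, "Subspace and DOA estimation under coarse quantization," arXiv:2502.17037.

[9] N. Zhang, J. Zhu, and Z. Xu, "Gridless multisnapshot variational line spectral estimation from coarsely quantized samples," arXiv:1906.08418.

[10] G. Chamberlain, "Binary response models for panel data: Identification and information," *Econometrica*, 2010.

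[11] J. S. Ellenberg and L. Jain, "Convergence rates for ordinal embedding," arXiv:1904.12994.

[12] N. Chenavier and R. Hemsley, "Extremes for the inradius in the Poisson line tessellation," arXiv:1502.00135.

[13] G. Bonnet, "Small cells in a Poisson hyperplane tessellation," arXiv:1702.01964.

[14] Y. Plan and R. Vershynin, "Dimension reduction by random hyperplane tessellations," *Discrete Comput. Geom.*, 2014; arXiv:1111.4452.

[15] W. Li and W. Liao, "Stable super-resolution limit and smallest singular value of restricted Fourier matrices," *Appl. Comput. Harmon. Anal.*, 2021.

[16] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, *Oriented Matroids*, 2nd ed., Cambridge University Press, 1999.

[17] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Process.*, 2013.
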